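# Epistemic Skills Made Explicit: Short proofs of the complexity bounds, with a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang and Wáng classified the complexity of a family of epistemic logics over skill-weighted models. This paper gives short proofs of their classification, except in one case, which it corrects. Skill sets in inputs are finite lists throughout. Without quantifiers over skill updates, model checking is in P, and satisfiability is EXPTIME complete if common knowledge or reskilling is present and PSPACE complete otherwise. This includes the quantifier-free update logics, for which satisfiability was left open. With quantifiers, model checking is PSPACE complete unless field knowledge occurs together with arbitrary upskilling or arbitrary reskilling. In that case, over the infinite skill universe of the original semantics, it is complete for alternating exponential time with polynomially many alternations, so the published PSPACE bound would imply PSPACE = NEXPTIME. That bound does hold if quantifiers range over a finite universe listed in the input.

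## 1. Introduction

Epistemic logic explains knowledge through an agent's ability to tell possible worlds apart [FHMV95]. Weighted epistemic logic traces this ability to skills. Each pair of worlds is labelled with the skills that fail to separate it, and an agent confuses the two worlds when all her skills lie in the label. The required skill may be written into the modality, as in [DLW21], or assigned to the agent by the model.

Liang and Wáng have developed the second option. They studied group knowledge and its complexity in [LW23], and added skill updates and quantifiers over updates in [LW24]. The main result of [LW26] is the following classification.

- Model checking is in P without quantifiers and PSPACE complete with them.
- Without updates or quantifiers, satisfiability is EXPTIME complete if common knowledge is present, and PSPACE complete otherwise.

Their hardness proof for model checking encodes undirected edge geography. Their upper bounds for satisfiability take four reductions, which add axioms to the formula and end in the logic of distributed knowledge or in combinatory PDL. Three further reductions give the lower bounds. I know of no proofs of the classification outside this line of work.

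The present proofs rest on three observations.

1. Once the agents' initial skills are fixed, updates can be carried out in advance, and every knowledge operator becomes a box indexed by skill sets.
2. One type elimination then gives both upper bounds for satisfiability. It inspects only the inclusions among these sets, and quadratically many skills suffice to reproduce those inclusions. So the laws relating the group operators never have to be listed.
3. In a model with one world, a quantifier over an agent's skills can act as a Boolean quantifier.

The same argument settles satisfiability for the logics with updates but no quantifiers, a question left open in [LW26].

One part of the classification is not reproved as stated, because it is false unless PSPACE = NEXPTIME. When field knowledge is combined with arbitrary upskilling or reskilling over infinitely many skills, model checking is hard for NEXPTIME. Section 3.3 gives a counterexample to the published algorithm and determines the exact complexity. No other result depends on that section.

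The tools are classical. Type elimination is due to Pratt [Pra79], and its depth-bounded form follows the polynomial-space procedures of [Lad77, HM92]. Propagating boxes along included labels resembles the treatment of role hierarchies in [HS99]. Unravelling into a tree is standard [BRV01] and is also used in [LW26]. Orienting edges by three colours is folklore. The only results imported are four hardness theorems, each stated where it is used.

Section 2 recalls the logics and makes their skills explicit. Section 3 treats model checking, Section 4 treats satisfiability, and Section 5 concludes.

## 2. Logics

**Convention 2.1.** The sets $\mathsf P$ of atoms, $\mathsf A$ of agents and $\mathsf S$ of skills are countably infinite. A group is a finite nonempty set of agents. Skill sets written in formulas are finite, and the length $|\varphi|$ counts the members of all groups and skill sets in $\varphi$.

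### 2.1. Syntax

The full language of [LW26] is

$$
\begin{aligned}
\varphi ::={}& p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid E_G\varphi\mid F_G\varphi\mid{}\\
&(+_S)_a\varphi\mid(-_S)_a\varphi\mid(=_S)_a\varphi\mid(\equiv_b)_a\varphi\mid\boxplus_a\varphi\mid\boxminus_a\varphi\mid\Box_a\varphi .
\end{aligned}
$$

The operators $C,D,E,F$ express common, distributed, mutual and field knowledge. The *updates* $+,-,=,\equiv$ are upskilling, downskilling, reskilling and learning. The *quantifiers* are $\boxplus,\boxminus,\Box$.

A *logic* has the Boolean connectives, the operators $K_a$, and any selection of these eleven kinds of operator. The universal modality $U$, an auxiliary operator in [LW26], is included only where mentioned.

### 2.2. Semantics

**Definition 2.2.** A *model* $(W,E,C,\beta)$ consists of a nonempty set $W$, a labelling $E:W\times W\to\wp(\mathsf S)$, a capability function $C:\mathsf A\to\wp(\mathsf S)$ and a valuation $\beta:W\to\wp(\mathsf P)$. It must satisfy *symmetry*, $E(w,u)=E(u,w)$, and *positivity*, $E(w,u)=\mathsf S\Rightarrow w=u$.

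All models constructed below have finite labels, so positivity is automatic for them.

**Definition 2.3.** Atoms and connectives are interpreted as usual. At a world $w$:

- $K_a\psi$, $D_G\psi$ and $F_G\psi$ say that $\psi$ holds at every $u$ with $X\subseteq E(w,u)$, where $X$ is $C(a)$, $\bigcup_{a\in G}C(a)$ and $\bigcap_{a\in G}C(a)$, respectively.
- $E_G\psi$ says that $K_a\psi$ holds for all $a\in G$, and $C_G\psi$ says that $E_G^k\psi$ holds for all $k\ge1$.
- $U\psi$ says that $\psi$ holds at every world.
- $(+_S)_a\psi$, $(-_S)_a\psi$, $(=_S)_a\psi$ and $(\equiv_b)_a\psi$ say that $\psi$ holds after $C(a)$ is replaced by $C(a)\cup S$, $C(a)\setminus S$, $S$ and $C(b)$, respectively.
- $\boxplus_a\psi$, $\boxminus_a\psi$ and $\Box_a\psi$ say that $\psi$ holds after every upskilling, downskilling and reskilling of $a$, respectively, by an arbitrary $S\subseteq\mathsf S$.

### 2.3. Making skills explicit

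**Definition 2.4.** A *box* $B$ is either *plain*, $[\mathcal X]$, or *iterated*, $[\mathcal X]^+$. Here $\mathcal X$ is a finite nonempty family of skill sets, called the *sets of* $B$. The box *accepts* a skill set $Y$ if $X\subseteq Y$ for some $X\in\mathcal X$.

In an undirected graph whose edges are labelled by skill sets, a *$B$-path* is a walk of positive length all of whose labels are accepted by $B$. If $B$ is plain, the length must be one.

*Explicit formulas* are built from atoms by connectives and boxes. To evaluate them in $(W,E,\beta)$, regard any two worlds $w,u$, equal or not, as joined by an edge labelled $E(w,u)$. Then $B\psi$ holds at $w$ if $\psi$ holds at the end of every $B$-path from $w$.

For a quantifier-free $\varphi$ and a capability function $C$, define the explicit formula $\varphi^C$ as follows. The translation fixes atoms, commutes with connectives, and satisfies

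$$
\begin{aligned}
(K_a\psi)^C&=[\{C(a)\}]\psi^C, & (U\psi)^C&=[\{\emptyset\}]\psi^C,\\
(D_G\psi)^C&=[\{\textstyle\bigcup_{a\in G}C(a)\}]\psi^C, & (F_G\psi)^C&=[\{\textstyle\bigcap_{a\in G}C(a)\}]\psi^C,\\
(E_G\psi)^C&=[\{C(a):a\in G\}]\psi^C, & (C_G\psi)^C&=[\{C(a):a\in G\}]^+\psi^C.
\end{aligned}
$$

If an update $o$ turns $C$ into $C'$, put $(o\,\psi)^C=\psi^{C'}$. The formula $\varphi^C$ has at most $|\varphi|$ subformulas, and its boxes have at most $|\varphi|$ sets in total.

**Lemma 2.5.** *For quantifier-free $\varphi$, we have $(W,E,C,\beta),w\models\varphi$ iff $(W,E,\beta),w\models\varphi^C$.*

*Proof.* Use induction on $\varphi$, for all $C$ at once. Each clause of the translation restates a clause of Definition 2.3. ∎

## 3. Complexity of Model Checking

**Convention 3.1.** An input consists of a formula $\varphi$, a finite model and a world. The labels, the valuation and the capabilities of the agents of $\varphi$ are given as finite lists. Let $S_0$ be the set of skills in the input. We write $\models_Z$ for truth when the quantifiers range only over subsets of $Z$.

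### 3.1. Model checking without quantifiers: in P

**Theorem 3.2.** *Model checking is in P for every logic without quantifiers.*

*Proof.* All sets of $\varphi^C$ lie in $S_0$, so $\varphi^C$ can be computed in polynomial time. Compute the truth sets of its subformulas from the inside out, with one graph search per box and world. Then apply Lemma 2.5. ∎

### 3.2. Model checking with quantifiers: the PSPACE complete cases

Truth of closed prenex quantified Boolean formulas is PSPACE hard [SM73].

**Lemma 3.3.** *Model checking is PSPACE hard for every logic with a quantifier $Q\in\{\boxplus,\boxminus,\Box\}$.*

*Proof.* Take a single world $w$ with $E(w,w)=\emptyset$. There $K_a\bot$ holds iff $C(a)\neq\emptyset$.

Given a quantified Boolean formula with distinct bound variables, treat each variable $x$ as an agent. Let $C(x)=\{s\}$ for some skill $s$ if $Q=\boxminus$, and let $C(x)=\emptyset$ otherwise. Replace $x$ in the matrix by $K_x\bot$, replace $\forall x$ by $Q_x$, and replace $\exists x$ by $\neg Q_x\neg$. The operator $Q_x$ can make $C(x)$ either empty or nonempty, and it affects no other agent. So the result holds at $w$ iff the given formula is true. ∎

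For the upper bound we allow one extra skill, an idea taken from [LW26, Algorithm 3]. Call a formula or logic *exceptional* if it contains $F$ and at least one of $\boxplus,\Box$.

**Lemma 3.4.** *Let $Z=S_0\cup\{s\}$ with $s\notin S_0$. If $\varphi$ is not exceptional, then $\models$ and $\models_Z$ agree on the input.*

*Proof.* If $\varphi$ contains neither $\boxplus$ nor $\Box$, capabilities never leave $S_0$, and removing $S$ has the same effect as removing $S\cap S_0$.

Otherwise $\varphi$ contains no $F$. Put $h(X)=X$ if $X\subseteq S_0$, and $h(X)=(X\cap S_0)\cup\{s\}$ otherwise. Then:

- $X\subseteq E(w,u)$ iff $h(X)\subseteq E(w,u)$, and $h$ preserves unions;
- $h$ commutes with the updates in $\varphi$, whose skill sets lie in $S_0$;
- $h$ maps the supersets of $X$ onto the supersets of $h(X)$ in $Z$, the subsets of $X$ onto the subsets of $h(X)$, and $\wp(\mathsf S)$ onto $\wp(Z)$.

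These facts are the knowledge, update and quantifier steps of an induction on subformulas. It shows that, for every $C'$, truth under $C'$ and $\models$ agrees with truth under $h\circ C'$ and $\models_Z$. Finally, $h$ fixes the capabilities in the input. ∎

**Theorem 3.5.** *Model checking is PSPACE complete for every non-exceptional logic with a quantifier. If the quantifiers range over the subsets of a finite set $Z$ listed in the input, it is PSPACE complete for every logic with a quantifier.*

*Proof.* Hardness is Lemma 3.3, whose proof also works with $Z=\{s\}$. By Lemma 3.4, it remains to decide $\models_Z$ for a listed set $Z$. Compute truth sets recursively, running through the subsets of $Z$ at each quantifier. The recursion has depth at most $|\varphi|$. Each call stores a capability function, a subset of $Z$ and a constant number of sets of worlds. ∎

### 3.3. Field knowledge with arbitrary upskilling or reskilling: AEXP(poly) complete

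In [LW26, Section 3.2], membership in PSPACE is asserted for the exceptional logics too, with $\mathsf S$ infinite. Let $M_0$ be a model with one world, an empty label and empty capabilities. In $M_0$, and after any updates, $F_G\bot$ says that the members of $G$ share a skill.

**Example 3.6.** With $\Diamond_a=\neg\Box_a\neg$, the formula

$$\Diamond_a\Diamond_b\Diamond_c\,(F_{\{a,b\}}\bot\wedge F_{\{a,c\}}\bot\wedge\neg F_{\{b,c\}}\bot)$$

is true in $M_0$. Any witness gives $a$ at least two skills, since $C(a)$ must meet two disjoint sets. Algorithm 3 of [LW26] offers $a$ only one skill, and therefore rejects.

Let AEXP(poly) be the class of problems decidable in alternating exponential time with polynomially many alternations. It contains NEXPTIME. Kozen [Koz80] proved that the first-order theory of any infinite Boolean algebra is hard for alternating time $2^{O(n)}$ with $n$ alternations. By padding, such a theory is AEXP(poly) hard.

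**Theorem 3.7.** *Model checking for every exceptional logic is AEXP(poly) complete. In particular, it is not in PSPACE unless PSPACE = NEXPTIME.*

*Proof. Hardness.* Take a sentence about the Boolean algebra $\wp(\mathsf S)$. The Boolean operations are definable from inclusion. So, at polynomial cost, we may assume that all atomic formulas have the form $x\subseteq y$ and that the bound variables are distinct.

Treat the variables as agents, and let $z$ be another agent. Let $Q\in\{\boxplus,\Box\}$ belong to the logic. Replace $\forall x$ by $Q_x$, replace $\exists x$ by $\neg Q_x\neg$, and replace $x\subseteq y$ by

$$Q_z(F_{\{x,z\}}\bot\to F_{\{y,z\}}\bot).$$

In $M_0$ each agent has no skills when her quantifier is reached, so that quantifier ranges over all of $\wp(\mathsf S)$. The displayed formula says that every set meeting $C(x)$ meets $C(y)$, that is, $C(x)\subseteq C(y)$. So the translation holds in $M_0$ iff the sentence is true.

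*Membership.* We use the standard back-and-forth argument for Boolean algebras. Let $n=|\varphi|$, and let $Z$ consist of $S_0$ and $2^n$ further skills. Consider only the agents of $\varphi$. For a set $H$ of them, the *$H$-cell* of a capability function consists of the skills of its universe, outside $S_0$, held by exactly the agents in $H$.

Call two sets *$k$-alike* if they have equal size or both have size at least $2^k$. Call capability functions over the universes $\mathsf S$ and $Z$ *$k$-close* if they agree within $S_0$ and their corresponding cells are $k$-alike. We show by induction that $k$-close functions, under $\models$ and $\models_Z$ respectively, satisfy the same subformulas of quantifier depth at most $k$ at each world.

- A union or intersection of capabilities lies in a label iff its part in $S_0$ does and the cells it includes are empty. So the knowledge operators have the same accessibility relations on both sides.
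- An update changes the parts in $S_0$ identically, and forms each new cell from the same old cells on both sides. So it preserves $k$-closeness.
- A set chosen by a quantifier on either side splits each cell in two. On the other side, copy its part in $S_0$ and split each cell into pieces $(k-1)$-alike to the given ones. For cells of equal size, copy the split. Otherwise, match a piece of size below $2^{k-1}$ exactly if there is one, and take two pieces of size at least $2^{k-1}$ if there is none. The new cells are unions of corresponding pieces, so the results are $(k-1)$-close.

The input capability function is $n$-close to itself, so $\models$ and $\models_Z$ agree on the input. An alternating machine decides $\models_Z$ by descending through $\varphi$. It chooses a subset of $Z$ at each quantifier, an accessible world at each knowledge operator, and a side at each implication. This takes exponential time and at most $n$ alternations. ∎

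## 4. Complexity of the Satisfiability Problem

Formulas in this section have no quantifiers. Section 4.1 proves the lower bounds. Section 4.2 gives a test for explicit formulas, and Section 4.3 derives both upper bounds from it. Section 4.4 adds reskilling and $U$.

### 4.1. Reduction from the modal logic K

Let $\theta$ range over basic modal formulas, with box $\blacksquare$. Deciding whether $\theta$ holds at some world of some Kripke model is PSPACE hard [Lad77]. Deciding whether $\theta$ holds at all worlds of some Kripke model is EXPTIME hard [CL94]; see also [Spa93].

**Lemma 4.1.** *Satisfiability is PSPACE hard for every logic, and EXPTIME hard if $C$, $=$ or $U$ is present.*

*Proof.* Take an agent $a$ and new atoms $c_i$ for $i\in\mathbb Z_3$. Let $\tau_i$ fix atoms, commute with connectives, and satisfy

$$\tau_i(\blacksquare\psi)=K_a(c_{i+1}\to\tau_{i+1}(\psi)).$$

Put $\gamma=\bigwedge_i(c_i\to\tau_i(\theta))$. We claim that $\theta$ is satisfiable iff $\tau_0(\theta)$ is, and that $\theta$ holds throughout some Kripke model iff $c_0\wedge\gamma\wedge C_{\{a\}}\gamma$ is satisfiable.

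Given a Kripke model $(W,R,V)$, form a model on $W\times\mathbb Z_3$ with $C(a)=\{s\}$. Give the edge between $(w,i)$ and $(u,i+1)$ the label $\{s\}$ when $wRu$, and give all other edges the label $\emptyset$. At $(w,i)$ make the atoms of $\theta$ true as at $w$, and make $c_j$ true iff $j=i$. Since $i-1\ne i+1$, the $a$-neighbours of $(w,i)$ satisfying $c_{i+1}$ are exactly the $(u,i+1)$ with $wRu$. By induction, $(w,i)\models\tau_i(\theta)$ iff $w\models\theta$. This gives both forward implications.

Conversely, given $(W,E,C,\beta)$, form a Kripke model on $W\times\mathbb Z_3$ with valuation $\beta(w)$ at $(w,i)$. Let $(w,i)$ see $(u,i+1)$ when $C(a)\subseteq E(w,u)$ and $u\models c_{i+1}$. By induction, $(w,i)\models\theta$ iff $w\models\tau_i(\theta)$. If $w\models c_0\wedge\gamma\wedge C_{\{a\}}\gamma$, then every $(u,i)$ in the submodel generated by $(w,0)$ has $u\models c_i\wedge\gamma$. So $\theta$ holds throughout that submodel.

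The same proof works with $U\gamma$ in place of $C_{\{a\}}\gamma$. For $b\neq a$, the formula $U\gamma$ is equivalent to $(=_\emptyset)_bK_b\gamma$. ∎

### 4.2. Type elimination for explicit formulas

Fix an explicit formula $\alpha$. The *sets of $\alpha$* are the sets of its boxes. Let $d$ be the nesting depth of boxes in $\alpha$ if all of them are plain. Otherwise let $d=\infty$, with $\infty-j=\infty$.

**Definition 4.2.** A *type* is a set $t$ of subformulas of $\alpha$ that respects the connectives: $\neg\psi\in t$ iff $\psi\notin t$, and $(\psi\to\chi)\in t$ iff $\psi\notin t$ or $\chi\in t$, whenever these are subformulas.

The *type graph* has the types as vertices, and may have loops and parallel edges. For each set $Y$ of $\alpha$, it joins $t$ and $t'$ by an edge labelled $Y$ if the following holds, both as written and with $t,t'$ exchanged:

> If $B\psi\in t$ and $B$ accepts $Y$, then $\psi\in t'$; if moreover $B$ is iterated, then $B\psi\in t'$.

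Let $T_0$ be the set of all types. Let $T_{k+1}$ consist of those $t\in T_k$ such that, for each subformula $B\psi\notin t$, some $B$-path within $T_k$ leads from $t$ to a type omitting $\psi$. The sequence stabilizes; call its limit $T_\infty$. We say that $\alpha$ *survives* if it belongs to a type in $T_d$.

Two facts follow directly from the definition.

- **(a)** If $B\psi\in t$, then every $B$-path from $t$ ends in a type containing $\psi$.
- **(b)** Survival is unchanged if the sets of $\alpha$ are replaced by other sets with exactly the same inclusions among them.

**Lemma 4.3.** *If $\alpha$ is satisfiable, then it survives.*

*Proof.* In a model of $\alpha$, let $t(u)$ be the type consisting of the subformulas true at $u$. Suppose $B$ accepts $E(u,v)$, and choose a set $Y$ of $B$ with $Y\subseteq E(u,v)$. Every box accepting $Y$ accepts $E(u,v)=E(v,u)$. Hence $t(u)$ and $t(v)$ are joined by an edge labelled $Y$, which $B$ accepts.

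So $t$ maps $B$-paths to $B$-paths. If $B\psi$ fails at $u$, the image of a path witnessing this leads from $t(u)$ to a type omitting $\psi$. By induction on $k$, all the types $t(u)$ lie in every $T_k$. ∎

**Lemma 4.4.** *If $\alpha$ survives and its sets are finite and nonempty, then it is satisfiable.*

*Proof.* Fix $t_0\in T_d$ containing $\alpha$. The worlds are the finite walks

$$\sigma=(t_0,Y_1,t_1,\dots,Y_j,t_j)$$

in the type graph with $j\le d$ and $t_i\in T_{d-i}$ for all $i\le j$. Write $|\sigma|=j$ and $\ell(\sigma)=t_j$, and let $\beta(\sigma)$ be the set of atoms in $\ell(\sigma)$. Put $E(\sigma,\sigma')=Y$ if one of the two walks extends the other by a single edge labelled $Y$, and put $E(\sigma,\sigma')=\emptyset$ otherwise.

This labelling is symmetric, and its nonempty labels form a tree. No box of $\alpha$ accepts $\emptyset$. So $B$-paths in the model follow tree edges, and $\ell$ maps them to $B$-paths in the type graph.

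We prove by induction on subformulas $\psi$ that

$$\sigma\models\psi\iff\psi\in\ell(\sigma)\qquad\text{whenever }|\sigma|+\operatorname{depth}(\psi)\le d .$$

Atoms and connectives are immediate. Consider $B\psi$. The induction hypothesis applies to $\psi$ at the end of every $B$-path from $\sigma$, since either $d=\infty$ or the path is a single tree edge.

If $B\psi\in\ell(\sigma)$, then by (a) each such endpoint $\sigma'$ has $\psi\in\ell(\sigma')$. Hence $\sigma\models B\psi$.

If $B\psi\notin\ell(\sigma)$, use $\ell(\sigma)\in T_{d-|\sigma|}$ and $d-|\sigma|\ge1$. Some $B$-path within $T_{d-|\sigma|-1}$ leads from $\ell(\sigma)$ to a type omitting $\psi$, and it has just one edge if $d$ is finite. Appending its edges to $\sigma$ one at a time gives a $B$-path in the model, at whose end $\psi$ fails. Hence $\sigma\not\models B\psi$.

In particular, $\alpha$ holds at $(t_0)$. ∎

**Lemma 4.5.** *For explicit formulas with listed finite sets, survival is decidable in exponential time, and in polynomial space if all boxes are plain.*

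*Proof.* There are exponentially many types. So the sequence $T_k$ stabilizes within exponentially many rounds, each consisting of reachability tests in the type graph.

If all boxes are plain, decide $t\in T_{k+1}$ recursively. First check $t\in T_k$. Then, for each subformula $B\psi\notin t$, run through the edges at $t$ accepted by $B$, looking for an endpoint in $T_k$ that omits $\psi$. The recursion has depth $d\le|\alpha|$, and each call needs polynomial space. Apply this test for $T_d$ to each type containing $\alpha$ in turn. ∎

### 4.3. Satisfiability without reskilling or quantifiers: PSPACE or EXPTIME complete

It remains to bound the capability function. Let $n=|\varphi|$, and let $S_\varphi$ be the set of skills written in $\varphi$. Fix a set $Z$ consisting of $S_\varphi$ and $n^2$ further skills, and fix a skill $s\notin Z$. Call $C$ *small* if $s\in C(a)\subseteq Z\cup\{s\}$ for every agent $a$.

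**Lemma 4.6.** *A quantifier-free formula $\varphi$ without $=$ and $U$ is satisfiable iff $\varphi^C$ survives for some small $C$.*

*Proof.* If $C$ is small, all sets of $\varphi^C$ are finite and contain $s$. So survival implies satisfiability, by Lemmas 4.4 and 2.5.

Conversely, let $\varphi$ hold in a model with capability function $C$. Then $\varphi^C$ survives, by Lemmas 2.5 and 4.3. For each pair $X\not\subseteq Y$ of sets of $\varphi^C$, choose a skill in $X\setminus Y$. At most $n^2$ skills are chosen. After permuting the skills outside $S_\varphi$, we may assume that they all lie in $Z$. Put

$$h(X)=(X\cap Z)\cup\{s\}.$$

This map commutes with union, with intersection, and with adding or removing a subset of $S_\varphi$. Hence $\varphi^{h\circ C}$ is obtained from $\varphi^C$ by applying $h$ to every set. For these sets, $X\subseteq Y$ iff $h(X)\subseteq h(Y)$, because the chosen skills are kept. By (b), $\varphi^{h\circ C}$ survives, and $h\circ C$ is small. ∎

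**Theorem 4.7.** *For a logic without reskilling or quantifiers, satisfiability is EXPTIME complete if common knowledge is present, and PSPACE complete otherwise.*

*Proof.* Hardness is Lemma 4.1. A small capability function, restricted to the agents of $\varphi$, has a description of polynomial length. Run through these descriptions and apply Lemmas 4.5 and 4.6. Iterated boxes arise only from common knowledge. ∎

This contains both satisfiability theorems of [LW26]. The next subsection covers their supplementary result on $U$ and the remaining update logics.

### 4.4. Satisfiability with reskilling or the universal modality: EXPTIME complete

**Theorem 4.8.** *For a quantifier-free logic containing $=$, or extended by $U$, satisfiability is EXPTIME complete.*

*Proof.* Hardness is Lemma 4.1. For the upper bound we must allow empty sets. Call a box *global* if $\emptyset$ is one of its sets. Such a box accepts every label, so it can be made iterated without changing its meaning. Do this, and keep in $T_0$ only the types $t$ in which $B\psi\in t$ implies $\psi\in t$ for global $B$. The types $t(u)$ have this property, so Lemma 4.3 still holds. So does the exponential time bound of Lemma 4.5.

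Lemma 4.4 now holds for all finite sets. If a global box occurs, then $d=\infty$, and the only new case is $B\psi\in\ell(\sigma)$ with $B$ global. Since $B$ is iterated and accepts every label, $B\psi$ passes along every edge of the tree. So every $\ell(\sigma')$ contains $B\psi$, and hence $\psi$, as required.

Survival now also depends on which set, if any, is empty. In Lemma 4.6, therefore, choose in addition one skill from each nonempty set. The total is still at most $n(n-1)+n=n^2$. Use $h(X)=X\cap Z$, which commutes with union, intersection and all four updates in $\varphi$, and fixes $\emptyset$. It follows that $\varphi$ is satisfiable iff $\varphi^C$ survives for some $C$ with values in $\wp(Z)$. There are only exponentially many cases to test. ∎

The table collects the results for the logics of Section 2.1, with $\mathsf S$ infinite. In the first two rows, validity has the same complexity as satisfiability, by complementation.

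| Operators present | Model checking | Satisfiability |
|---|---|---|
| No quantifier; neither $C$ nor $=$ | in P | PSPACE complete |
| No quantifier; $C$ or $=$ | in P | EXPTIME complete |
| A quantifier; not exceptional | PSPACE complete | not treated |
| $F$ with $\boxplus$ or $\Box$ | AEXP(poly) complete | not treated |

## 5. Discussion

Without quantifiers, the group operators and updates serve only to name skill sets, and the satisfiability test uses only the inclusions among those sets and their emptiness. This is why one construction covers all the quantifier-free logics. Exponential time is needed when a formula can reach arbitrarily far, through common knowledge or through a skill set forced to be empty.

Quantifiers change the picture because field knowledge can detect intersections among skills that appear in no label. Together with arbitrary upskilling or reskilling, it expresses the first-order theory of $\wp(\mathsf S)$ at a single world. Satisfiability for the logics with quantifiers, also left open in [LW26], is not settled here.
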